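\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Two Spare Coefficients:\\ PCA as a Best Basis for Nonlinear Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expand a Gaussian vector in an orthonormal basis and keep its $m$ largest coefficients. Mallat and Zeitouni conjectured that the principal components minimize the expected squared error. We prove the conjecture up to two coefficients: for every covariance and every $m$, PCA with $m+2$ coefficients is at least as accurate as any basis with $m$. We also prove it exactly in three regimes, none of which limits the largest eigenvalue. They cover $m=n-1$ for every $n\times n$ covariance, and all $m\ge C_\alpha n^{4\alpha/(4\alpha+1)}$ for the power law spectrum $\lambda_j=j^{-\alpha}$. The exact results rest on a Gram--Schmidt hierarchy that places independent variables underneath the dependent coefficients. The conjecture in full generality remains open.
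\end{abstract}

\section{Introduction}

A \emph{nonlinear approximation} of a signal keeps the $m$ coefficients that are largest for that particular signal. Transform coders and top-$m$ sparse codes work in this way. If the retained positions had to be fixed in advance, only their span would matter, and the leading principal subspace would be optimal. Once the positions follow the sample, every individual basis vector matters, and a rotation inside the principal subspace changes the error. The usual variational description of principal component analysis (PCA) does not say which basis to use.

In a note dated 2000, \citet{mz} conjectured that PCA is still optimal for Gaussian signals; see also the problem list of \citet{bandeira}. They proved the case $m=1$. For general $m$, two approximate versions are known. \citet{lt} showed that the error of PCA is within a universal constant factor of the best possible. \citet{gjl} showed that the energy retained by PCA is within a factor $1+\mathcal{O}(m^{-1/2})$ of the best possible. Neither result identifies the optimal error to leading order when the spectrum decays quickly. The obstacle is dependence. A rotation correlates the coefficients, and replacing them by independent copies can increase the error.

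We deal with dependence in two ways. First we bound everything that it could possibly gain. Then we order the coefficients, regress each one on its predecessors, and show that the gain is a small fraction of what the rotation costs. Our results are these:
\begin{itemize}
\item For every covariance, PCA with $m+2$ coefficients is at least as accurate as any orthonormal basis with $m$ coefficients.
\item The factor for retained energy improves to $1+2/m$. The factor for error is at most $\min\{15,\,1+28/v\}$, where $v$ is a soft count of the eigenvalues near the selection threshold.
\item The conjecture holds exactly for $m=n-1$. With the known case $m=1$, this settles dimension three.
\item The conjecture holds exactly if the threshold is well below the smallest eigenvalue, or if it exceeds that eigenvalue by at most a small multiple of $v^{1/4}$ and $v$ is large.
\end{itemize}
These results fall short of the full conjecture. The first leaves any counterexample an advantage of at most two coefficients. The last applies to power law and spiked spectra, whose condition numbers are unbounded.

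\section{Nonlinear PCA as a Counting Problem}
\label{sec:count}

Let $X\sim N(0,\Sigma)$ be the vector of coefficients of a real Gaussian signal in a given orthonormal basis of $\mathbb{R}^n$. We take $\Sigma$ positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and diagonal entries $\sigma_i=\Sigma_{ii}$. We keep $m$ coefficients, $1\le m<n$, and discard $k=n-m$. The error $\Err_m(\Sigma)$ is the expected sum of the $k$ smallest $X_i^2$, and we set $\Err_m=0$ for $m\ge n$. For a vector $d$ of variances, $\Err_m(d)$ means $\Err_m(\diag d)$. The conjecture reads
\begin{equation}
\Err_m(\lambda)\le \Err_m(\Sigma). \label{eq:conj}
\end{equation}
The letters $g,g_i$ denote independent standard normal variables. We write $\gamma=\sqrt{2/\pi}$ and $p(z)=\P(|g|\le z)$, so that $p'(z)=\gamma e^{-z^2/2}$.

\paragraph{Plan of the argument.} We express the error through the number of small coefficients. Replacing this number by its mean gives a lower bound for every basis, and PCA minimizes that bound. We then show that, for PCA, the fluctuations of the number cost at most two coefficients.

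\paragraph{Counts and the threshold.} Let $K(r)=\#\{i:|X_i|\le r\}$. The $j$th smallest modulus exceeds $r$ exactly when $K(r)<j$. Summing over $j\le k$ gives
\begin{equation}
\Err_m(\Sigma)=\int_0^\infty 2r\,\E\big(k-K(r)\big)_+\,dr. \label{eq:layer}
\end{equation}
If the variances are $d$, the mean of $K(r)$ is $\mu_d(r)=\sum_i p(r/\sqrt{d_i})$, which is increasing and concave in $r$. Define the \emph{threshold} $\tau$ and the \emph{width} $v$ by
\begin{equation}
\mu_\lambda(\sqrt\tau)=k,\qquad v=\sqrt\tau\,\mu_\lambda'(\sqrt\tau)=\gamma\sum_j\sqrt{\tau/\lambda_j}\;e^{-\tau/(2\lambda_j)}. \label{eq:tau}
\end{equation}
On average, $m$ squared PCA coefficients exceed $\tau$. Each eigenvalue comparable to $\tau$ contributes a constant to $v$. Both quantities depend only on the spectrum and on $m$.

\paragraph{The cost of a rotation.} For $a>0$ put $h_a(s)=\E(a^2-sg^2)_+=\int_0^a2r\,p(r/\sqrt s)\,dr$. Then
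\begin{equation}
h_a'(s)=-\E[g^2;\,sg^2\le a^2],\qquad h_a''(s)=\tfrac{\gamma}{2}\,a^3s^{-5/2}e^{-a^2/(2s)}. \label{eq:h}
\end{equation}
Write $h=h_{\sqrt\tau}$ and $J_i(f)=f(\Sigma)_{ii}-f(\sigma_i)$. The spectral measure of $\Sigma$ at the $i$th coordinate vector is a probability measure with mean $\sigma_i$, and $J_i(f)$ is the gap in Jensen's inequality for it. Since $h$ is strictly convex, the \emph{deficit}
\[
D=\sum_iJ_i(h)=\sum_jh(\lambda_j)-\sum_ih(\sigma_i)
\]
is nonnegative, and it vanishes only for diagonal $\Sigma$. Restricting (\ref{eq:layer}) to $r\le\sqrt\tau$ and dropping the positive part yields
\begin{equation}
\Err_m(\Sigma)\ge k\tau-\sum_ih(\sigma_i)=L+D,\qquad L=\int_0^\infty2r\big(k-\mu_\lambda(r)\big)_+\,dr. \label{eq:relax}
\end{equation}
This is the threshold relaxation of \citet{gjl}, written for the error. Our first result shows how little it loses.

\begin{theorem}[\textbf{Two spare coefficients suffice}]
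\label{thm:two}
For every $\Sigma$ and $m$, we have $\Err_{m+2}(\lambda)\le L\le\Err_m(\Sigma)$. \emph{See Appendix~\ref{app:two} for the proof.}
\end{theorem}

\begin{corollary}
\label{cor:ratio}
Let $\mathcal{R}_m=\Tr\Sigma-\Err_m$ be the retained energy. For every $\Sigma$ and $m$,
\[
\mathcal{R}_m(\Sigma)\le\Big(1+\frac2m\Big)\mathcal{R}_m(\lambda),\qquad
\Err_m(\lambda)\le\min\Big\{15,\;1+\frac{28}{v}\Big\}\,\Err_m(\Sigma).
\]
\end{corollary}

The relaxation is not tight for diagonal $\Sigma$, so by itself it cannot compare PCA with nearby bases. For that we need a lower bound that loses nothing at PCA.

\section{Method}
\label{sec:method}

\paragraph{A hierarchy of coefficients.} Relabel the coordinates so that $\sigma_1\ge\dots\ge\sigma_n$, and call $X_1,\dots,X_{i-1}$ the \emph{parents} of $X_i$. Gram--Schmidt in the inner product defined by $\Sigma$ splits $X_i$ into a prediction $b_i=\E[X_i\mid X_{<i}]$ and a residual that is independent of the parents. The residual has variance
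\[
u_i=\sigma_i-\Sigma_{i,<i}\,\Sigma_{<i,<i}^{-1}\,\Sigma_{<i,i}\le\sigma_i .
\]
The parents affect $X_i$ only through the shift $b_i$, and a shift makes a small modulus less likely. We measure this effect by the random variable
\[
\delta_i(r)=p(r/\sqrt{u_i})-\P\big(|X_i|\le r\mid X_{<i}\big).
\]

\begin{lemma}[\textbf{An independent minorant}]
\label{lem:hier}
There are independent $Y_i$, distributed as $\sqrt{u_i}\,|g|$, with $Y_i\le|X_i|$ for all $i$. With $K^Y_{-i}(r)=\#\{j\ne i:Y_j\le r\}$,
\begin{equation}
\Err_m(\Sigma)-\Err_m(u)\ge\sum_i\int_0^\infty2r\,\E\big[\delta_i(r)\,\one\{K^Y_{-i}(r)<k\}\big]\,dr. \label{eq:credit}
\end{equation}
Here $\delta_i\ge0$, and the right side is positive unless $\Sigma$ is diagonal. Moreover,
\begin{equation}
\E\delta_i(r)=p(r/\sqrt{u_i})-p(r/\sqrt{\sigma_i}),\qquad
\big(\E\delta_i(r)^2\big)^{1/2}\le2r\big(u_i^{-1/2}-\sigma_i^{-1/2}\big). \label{eq:delta}
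\end{equation}
\emph{See Appendix~\ref{app:method} for the proof.}
\end{lemma}

\paragraph{Paths to the spectrum.} It remains to compare independent vectors. In the majorization order, $\sigma\prec\lambda$ and $\log u\prec\log\lambda$. So $\lambda$ can be reached by finitely many \emph{transfers}, each of which raises one variance $d_i$ and lowers another $d_j\le d_i$. The \emph{arithmetic path} starts at $\sigma$ and moves $d_i,d_j$ at rates $+1,-1$. The \emph{geometric path} starts at $u$ and moves $\log d_i,\log d_j$ at these rates. All variances stay at least $\lambda_n$ on both paths.

\begin{lemma}[\textbf{Effect of a transfer}]
\label{lem:transfer}
Let $d_i\ge d_j$, and let $f_l$ be the density of $\sqrt{d_l}\,|g|$. Let $a$ be the $(k-1)$th smallest of the variables $\sqrt{d_l}\,|g_l|$ with $l\ne i,j$, and let $a=0$ if $k=1$. If $\log d_i$ and $\log d_j$ move at rates $w_i$ and $-w_j$, where $0\le w_i\le w_j$, then
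\[
\frac{d}{dt}\Err_m(d)\le\int_0^\infty r^2\big(w_if_i(r)-w_jf_j(r)\big)\,\P(a>r)\,dr .
\]
\emph{See Appendix~\ref{app:method} for the proof.}
\end{lemma}

\section{Exact Optimality of PCA}
\label{sec:exact}

The two lemmas combine in two ways. When the threshold is low, the error decreases along the geometric path and the shifts $b_i$ can be ignored. For higher thresholds, the variance carried by the shifts has to be recovered from (\ref{eq:credit}).

\paragraph{Where dependence can act.} The parents might shift $X_i$ only at times when it would be retained anyway. Such a shift would add nothing to the error. When $v$ is large, however, the indicator in (\ref{eq:credit}) is almost deterministic outside a narrow window around $r=\sqrt\tau$. The timing of the shifts matters only inside that window, and the whole window is worth a small fraction of $D$.

\begin{theorem}[\textbf{PCA is the unique best basis in three regimes}]
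\label{thm:exact}
There are absolute constants $c_0,C_0>0$ with the following property. Suppose that one of these conditions holds:
\[
\text{(a) } m=n-1,\qquad
\text{(b) } \tau\le c_0\lambda_n,\qquad
\text{(c) } v\ge C_0\max\{1,\tau/\lambda_n\}^4 .
\]
Then $\Err_m(\lambda)\le\Err_m(\Sigma)$, with equality only if $\Sigma$ is diagonal. \emph{See Appendix~\ref{app:exact} for the proof.}
\end{theorem}

Each condition involves only the spectrum and $m$, so the conclusion covers all orthonormal bases. The exponent in (c) arises as follows. With $Z^2=\max\{1,\tau/\lambda_n\}$, the window must have relative width of order $Z^{-3}$. The selection boundary leaves such a window with probability $\exp(-\Omega(vZ^{-6}))$. This has to be small compared with the curvature of $h$ at $\lambda_n$, which carries a factor $e^{-Z^2/2}$. Hence $v$ must exceed a multiple of $Z^8$. We have not optimized $c_0$ and $C_0$, and the values given by the proof are far from practical.

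\section{Related work}

\citet{mz} prove the case $m=1$ in two steps. \v{S}id\'ak's inequality gives $\Err_1(\Sigma)\ge\Err_1(\sigma)$, and the inequality of \citet{mp} gives $\Err_m(\sigma)\ge\Err_m(\lambda)$ for every $m$. Their note includes van Handel's example, in which the first step fails for $n=3$ and $m=2$. Theorem~\ref{thm:exact}(a) avoids this example by passing through $u$ in place of $\sigma$. \citet{kunisky} studies how small the minimum modulus can be when only the variances are fixed.

\citet{lt} compare order statistics of independent and arbitrarily dependent variables. Their theorem is the second bound in Corollary~\ref{cor:ratio} with a universal constant. What is new in that bound is the value $15$ and the convergence to $1$. \citet{gjl} introduced (\ref{eq:relax}) for this problem. They bound its loss at each level $r$ by the correlation gap of a uniform matroid, which is sharp for a single level. We gain by using the fact that the count cannot stay close to $k$ over many levels. Theorem~\ref{thm:two} is a resource augmentation statement, similar in form to the auction theorem of \citet{bk}.

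The individual tools are classical. The minorant in Lemma~\ref{lem:hier} applies the transformation of \citet{rosenblatt} to moduli, together with the one-dimensional inequality of \citet{anderson}. \citet{eigengame} use an ordered hierarchy of parents, with Gram--Schmidt penalties in the covariance inner product, to single out individual principal components. We use the fully orthogonalized residuals, and we need their joint law with the coefficients. Comparisons of independent order statistics by majorization go back to \citet{pp}. The proof of Theorem~\ref{thm:two} uses the Margulis--Russo formula \citep{russo}.

\section{Examples}

\paragraph{Power law spectra.} Let $\lambda_j=j^{-\alpha}$ with $\alpha>0$. Constants in this paragraph depend only on $\alpha$. We claim that
\begin{gather*}
\Err_m(\lambda)\le\Big(1+\frac{C_\alpha}{\min\{m,n-m\}}\Big)\Err_m(\Sigma)\quad\text{for all } m,\\
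\Err_m(\lambda)\le\Err_m(\Sigma)\quad\text{for all } m\ge C_\alpha n^{4\alpha/(4\alpha+1)}.
\end{gather*}
Put $N=\tau^{-1/\alpha}$, so that $\tau/\lambda_j=(j/N)^\alpha$. From $1-p(z)\le e^{-z^2/2}$ we get $m\le\sum_je^{-(j/N)^\alpha/2}=\mathcal{O}(N)$. If $4\le N\le n$, the indices in $[N/2,N]$ give $v=\Omega(N)=\Omega(m)$. If $N>n$, then every $\tau/\lambda_j\le1$, and $p(z)\le\gamma z$ gives $v\ge e^{-1/2}k$. If $N<4$, then $m$ is bounded. Corollary~\ref{cor:ratio} now gives the first claim.

For the second claim, a large $C_\alpha$ forces both $N$ and $n$ to be large. If $N\le n$, then $v=\Omega(N)$ exceeds $C_0(n/N)^{4\alpha}$, which is condition (c). If $N>n$ and (b) fails, the indices in $[n/2,n]$ give $v=\Omega(n)$, and (c) holds again.

\paragraph{Spikes of any size.} Let $\lambda_{s+1}=\dots=\lambda_n=1$, with no upper limit on the first $s$ eigenvalues. Then (\ref{eq:conj}) holds for all $m\ge\max\{2s,\,C\log^4(2n)\}$, where $C$ is absolute. To see this, put $z=\sqrt\tau$. We have $(n-s)(1-p(z))\ge m-s\ge m/2$, so $\tau\le2\log(2n)$. By (\ref{eq:odds}) below, $v\ge(n-s)p(z)(1-p(z))\ge p(z)m/2$. Either (b) holds, or $p(z)\ge p(\sqrt{c_0})$ and (c) holds.

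\section{Conclusion}

No orthonormal basis can save more than two coefficients over PCA on Gaussian data. In the regimes of Theorem~\ref{thm:exact}, every basis that does not diagonalize the covariance is strictly worse. Three questions remain.

\textbf{Small eigenvalues.} Can $\lambda_n$ be removed from condition (c)? This would prove the conjecture for power laws whenever $m$ exceeds a constant, uniformly in the dimension.

\textbf{Small width.} When $v$ is bounded, the selection boundary does not concentrate. The first case that our results leave open is $n=4$, $m=2$.

\textbf{One coefficient.} We do not know whether $m+2$ can be replaced by $m+1$ in Theorem~\ref{thm:two}.

\appendix

\section{Standard Facts}

All statements are invariant under rescaling $\Sigma$, so \textbf{we set $\tau=1$ throughout the appendices}. We write $A(d)=\sum_id_i^{-1/2}$. Besides Bernstein's inequality, we use the following facts.

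\begin{itemize}
\item[(F1)] The diagonal of a symmetric matrix is majorized by its spectrum. If $x\prec y$, then $\sum_if(x_i)\le\sum_if(y_i)$ for convex $f$. Also, up to permutation, $y$ is obtained from $x$ by finitely many moves that spread two coordinates apart at constant sum \citep{moa}.
\item[(F2)] For an invertible matrix, the logarithms of the moduli of the eigenvalues are majorized by the logarithms of the singular values \citep{weyl}. The Cholesky factor of $\Sigma$ has eigenvalues $\sqrt{u_i}$ and singular values $\sqrt{\lambda_j}$. Hence $\log u\prec\log\lambda$ and $A(\sigma)\le A(u)\le A(\lambda)$.
\item[(F3)] If a sum $K$ of independent Bernoulli variables has integer mean $j$, then $\P(K<j)\le\frac12$ \citep{js}.
\item[(F4)] If $T$ is an order statistic of independent nonnegative variables with increasing hazard rates, then $\P(T>tr)\le\P(T>r)^t$ for $t\ge1$. This is a case of the closure theorem of \citet{bem}. It applies to Gaussian moduli, whose densities are log-concave.
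\end{itemize}
Multiplying the bounds $p(z)\le\gamma z$ and $1-p(z)\le e^{-z^2/2}$ gives
\begin{equation}
p(z)\big(1-p(z)\big)\le z\,p'(z). \label{eq:odds}
\end{equation}

\section{Two Spare Coefficients}
\label{app:two}

In this section $r_i=\sqrt{\lambda_i}\,|g_i|$, the count $K(r)$ refers to these variables, and $\mu=\mu_\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The second inequality follows from (\ref{eq:relax}). The first is trivial for $k\le2$, so let $j=k-2\ge1$. Put $S(r)=\P(K(r)<j)$ and $p_i(r)=\P(r_i\le r)$. Let $\pi_i(r)$ be the probability that exactly $j-1$ of the variables other than $r_i$ are at most $r$. The function $S$ is affine in each $p_i$, with slope $-\pi_i$. Therefore
\[
-S'=\sum_ip_i'\,\pi_i,\qquad
\E\big[(\mu-K)\one\{K<j\}\big]=\sum_i\E\big[(p_i-\one\{r_i\le r\})\one\{K<j\}\big]=\sum_ip_i(1-p_i)\pi_i .
\]
By (\ref{eq:odds}), $p_i(1-p_i)\le rp_i'$. It follows that
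\[
\E(j-K)_+=(j-\mu)S+\E\big[(\mu-K)\one\{K<j\}\big]\le(j-\mu)S-rS'.
\]
Multiply by $2r$ and integrate. Since $r^2S(r)\to0$, integration by parts gives $-\int2r^2S'=\int4rS$. Thus
\[
\Err_{m+2}(\lambda)\le\int_0^\infty2r\,\big(j+2-\mu(r)\big)S(r)\,dr\le\int_0^\infty2r\,\big(k-\mu(r)\big)_+\,dr=L.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:T}
Let $T$ be the $k$th smallest of the $r_i$, and let $s_*=4.53$. Then $\E T^2\le s_*$. Consequently $\Err_m(\lambda)\le ks_*$ and $\Err_m(\lambda)\le L+2s_*$.
\end{lemma}

\begin{proof}
By (F3), $\P(T>1)\le\frac12$. By (F4), $\P(T>r)\le2^{-r}$ for $r\ge1$. Hence
\[
\E T^2\le1+\int_1^\infty2r\,2^{-r}dr=1+\frac1{\log2}+\frac1{\log^22}<4.53 .
\]
Every discarded square is at most $T^2$. So $\Err_m(\lambda)\le k\,\E T^2$ and $\Err_m(\lambda)\le\Err_{m+2}(\lambda)+2\,\E T^2$. Now apply Theorem~\ref{thm:two}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
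Theorem~\ref{thm:two} says that $\mathcal{R}_m(\Sigma)\le\mathcal{R}_{m+2}(\lambda)$. Each of the two extra squares is at most the average of the $m$ largest. This proves the first bound.

For the second, $\mu(1)=k$ gives
\[
L=k-\sum_i\E(1-r_i^2)_+=\sum_i\E[r_i^2;\,r_i\le1]=\sum_i\int_0^1r^2p_i'(r)\,dr\ge\frac13\sum_ip_i'(1)=\frac v3 .
\]
By Lemma~\ref{lem:T}, $\Err_m(\lambda)\le(1+6s_*/v)L\le(1+28/v)L$.

It remains to show $\Err_m(\lambda)\le15L$. The numbers $\theta_i=p_i(1)$ lie in $[0,1]$ and sum to $k$. Hence
\[
(k-K(r))_+\le\sum_i\theta_i\one\{r_i>r\}\one\{T>r\},
\]
and (\ref{eq:layer}) gives $\Err_m(\lambda)\le\sum_i\theta_i\min\{\lambda_i,s_*\}$. On the other hand, $L=\sum_i\theta_i\,\phi(\lambda_i)$, where $\phi(s)=\E[sg^2\mid sg^2\le1]$.

The function $\phi(s)$ is the second moment of the density proportional to $e^{-r^2/(2s)}$ on $[0,1]$, so it increases with $s$. The ratio $\phi(s)/s=\E[g^2\mid g^2\le1/s]$ decreases with $s$. Therefore $\min\{s,s_*\}/\phi(s)$ is largest at $s=s_*$. There $\phi(s_*)\ge\int_0^1r^2(1-r^2/(2s_*))\,dr>0.311$, and $4.53/0.311<15$.
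\end{proof}

\section{The Hierarchy and the Transfers}
\label{app:method}

\begin{proof}[Proof of Lemma~\ref{lem:hier}]
Let $F_i(r)=\P(|X_i|\le r\mid X_{<i})$. For $z>0$, the probability $\P(|\beta+g|\le z)$ is strictly decreasing in $|\beta|$. So $\delta_i(r)\ge0$, with strict inequality when $b_i\ne0$ and $r>0$. Define
\[
\omega_i=F_i(|X_i|),\qquad Y_i=\sqrt{u_i}\,p^{-1}(\omega_i).
\]
The variable $\omega_i$ is uniform on $[0,1]$, independent of $X_{<i}$, and a function of $X_{\le i}$. It follows that $X_{<i},\omega_i,\omega_{i+1},\dots,\omega_n$ are mutually independent for every $i$. Thus the $Y_i$ are independent and have the stated laws. Also $\omega_i\le p(|X_i|/\sqrt{u_i})$, which means $Y_i\le|X_i|$.

Fix $r$. Let $K^Y=\#\{i:Y_i\le r\}$ and
\[
\Delta_i=\one\{Y_i\le r<|X_i|\}=\one\{F_i(r)<\omega_i\le p(r/\sqrt{u_i})\}.
\]
Then $K=K^Y-\sum_i\Delta_i$, and $K^Y=K^Y_{-i}+1$ whenever $\Delta_i=1$. Hence
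\[
(k-K)_+-(k-K^Y)_+\ge\one\{K^Y\le k\}\sum_i\Delta_i=\sum_i\Delta_i\one\{K^Y_{-i}<k\}.
\]
Because $\omega_i$ is independent of $(X_{<i},Y_{-i})$, we have $\E[\Delta_i\mid X_{<i},Y_{-i}]=\delta_i(r)$. With (\ref{eq:layer}), this proves (\ref{eq:credit}). If $\Sigma$ is not diagonal, some $b_i$ is almost surely nonzero. Since $\P(K^Y_{-i}<k)>0$, the corresponding term is positive.

The formula for $\E\delta_i$ is the tower rule. For the second moment, put $z=r/\sqrt{u_i}$ and $\beta=b_i/\sqrt{u_i}$. Then
\[
F_i(r)=e^{-\beta^2/2}\int_0^z\gamma e^{-y^2/2}\cosh(\beta y)\,dy\ge e^{-\beta^2/2}p(z),
\]
so $\delta_i(r)\le\gamma z(1-e^{-\beta^2/2})$. With $w=\sqrt{u_i/\sigma_i}$ we have $\beta\sim N(0,w^{-2}-1)$, and
\[
\E\big(1-e^{-\beta^2/2}\big)^2=1-2w+\frac{w}{\sqrt{2-w^2}}\le3(1-w)^2 .
\]
The last step is Taylor's theorem. The middle expression and its derivative vanish at $w=1$, and its second derivative $6w(2-w^2)^{-5/2}$ is at most $6$ on $[0,1]$. Since $\sqrt3\,\gamma<2$, we obtain (\ref{eq:delta}).
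\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We have $\Err_m(d)=\E\min_{|I|=k}\sum_{l\in I}d_lg_l^2$, and the minimizing set $I$ is almost surely unique. So $\partial\Err_m/\partial\log d_i=\E[d_ig_i^2;\,i\in I]$.

Let $K'(r)$ count the moduli with $l\ne i,j$ that are at most $r$, and let $q_l(r)=1-p(r/\sqrt{d_l})$. Suppose the $i$th modulus equals $r$. Then $i\in I$ exactly when $K'(r)\le k-2$, or when $K'(r)=k-1$ and the $j$th modulus exceeds $r$. The first event is $\{a>r\}$. Therefore
\[
\frac{d}{dt}\Err_m(d)=\int_0^\infty r^2\Big[(w_if_i-w_jf_j)\,\P(a>r)+(w_if_iq_j-w_jf_jq_i)\,\P\big(K'(r)=k-1\big)\Big]dr .
\]
The hazard rate of $|g|$ is increasing and $d_i\ge d_j$, so $f_i/q_i\le f_j/q_j$. Hence the second term is nonpositive.
\end{proof}

\section{Exact Optimality Proof}
\label{app:exact}

Assume that $\Sigma$ is not diagonal. In each case of Theorem~\ref{thm:exact} we prove $\Err_m(\Sigma)>\Err_m(\lambda)$.

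\subsection{Cases (a) and (b)}

Lemma~\ref{lem:hier} gives $\Err_m(\Sigma)>\Err_m(u)$. So it suffices that $\Err_m$ does not increase along the geometric path, where $w_i=w_j=1$.

\begin{proof}[Proof of case (a)]
Here $k=1$, so $a=0$ and the bound in Lemma~\ref{lem:transfer} is zero.
\end{proof}

\begin{proof}[Proof of case (b)]
Take $c_0=10^{-11}$. By case (a) we may assume $k\ge2$. If all variances are at least $\lambda_n\ge1/c_0$, then
\begin{equation}
\gamma A(d)\,r\,e^{-c_0r^2/2}\le\mu_d(r)\le\gamma A(d)\,r. \label{eq:linear}
\end{equation}
In particular $\gamma A(\lambda)\le2k$. If $\gamma A(\sigma)\le k/4$, then (\ref{eq:layer}), Jensen's inequality and Lemma~\ref{lem:T} give
\[
\Err_m(\Sigma)\ge\int_0^42r\,(k-kr/4)\,dr=\tfrac{16}{3}k>\Err_m(\lambda),
\]
and we are done. Otherwise $k/4<\gamma A(d)\le2k$ all along the geometric path, because $A$ increases from $A(u)\ge A(\sigma)$ to $A(\lambda)$.

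Consider one transfer, with $K'$ as in the proof of Lemma~\ref{lem:transfer}. Put $S(r)=\P(a>r)=\P(K'(r)<k-1)$. Markov's inequality and (\ref{eq:linear}) give $S(r)\ge1-2kr/(k-1)\ge1-4r$. Also $\E K'(8)\ge\frac32k-2\ge k-1$. So the mean of $K'$ equals $k-1$ at some level $r\le8$, and (F3) gives $S(8)\le\frac12$. By (F4), $S(r)\le2\cdot2^{-r/8}$ for all $r$. Consequently
\[
\int_0^\infty r^2S\,dr\ge\frac1{768},\qquad\int_0^\infty r^4S\,dr\le48\Big(\frac8{\log2}\Big)^5<10^7 .
\]
In terms of $x=d^{-1/2}$, the density of a modulus is $\gamma xe^{-x^2r^2/2}$. For $x^2\le c_0$, its derivative in $x$ satisfies
\[
\gamma(1-x^2r^2)e^{-x^2r^2/2}\ge\gamma\big(1-\tfrac32c_0r^2\big).
\]
Lemma~\ref{lem:transfer} now gives
\[
\frac{d}{dt}\Err_m(d)\le-\gamma\big(d_j^{-1/2}-d_i^{-1/2}\big)\Big(\frac1{768}-\frac32\,c_0\cdot10^7\Big)\le0.\qedhere
\]
\end{proof}

\subsection{Summary of Case (c)}

Let $Z=\max\{1,\lambda_n^{-1/2}\}$, so the hypothesis is $v\ge C_0Z^8$. Put $\eta=\eta_0Z^{-3}$, where $\eta_0\le\frac1{10}$ is an absolute constant to be chosen. The \emph{window} is $W=[1-2\eta,1+2\eta]$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants that depend on neither $\eta_0$ nor $C_0$. The constants $c_1,c_2,C_1$ below are of the same kind. We repeatedly use
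\begin{equation}
e^{-r^2/(2s)}\asymp e^{-1/(2s)}\qquad\text{for } r\in W,\ s\ge Z^{-2}. \label{eq:window}
\end{equation}

A basis with $D>10$ is ruled out by Theorem~\ref{thm:two}. For the remaining bases there are four steps. Lemma~\ref{lem:shift} bounds the total effect of the parents by the deficit. Lemma~\ref{lem:conc} deduces that, for every independent vector we meet, the selection boundary stays in the window except with a small probability $\varepsilon$. Lemma~\ref{lem:decouple} shows that dependence gains only a small multiple of $D$. Lemma~\ref{lem:gain} shows that having variances $\sigma$ in place of $\lambda$ costs a fixed multiple of $D$.

\subsection{Proof of Case (c) and Supporting Lemmas}

\begin{proof}[Proof of case (c)]
By (\ref{eq:relax}) and Lemma~\ref{lem:T}, $\Err_m(\Sigma)\ge\Err_m(\lambda)+D-2s_*$. This settles $D>10$. For $0<D\le10$, Lemmas~\ref{lem:decouple} and~\ref{lem:gain} give
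\[
\Err_m(\Sigma)-\Err_m(\lambda)\ge\Big(c_2-C_1\eta_0-C_1\sqrt\varepsilon\,e^{Z^2/2}\Big)D,
\qquad\varepsilon=e^{-c_1\eta^2v}\le e^{-c_1\eta_0^2C_0Z^2}.
\]
First choose $\eta_0$ so that $C_1\eta_0\le c_2/4$. Then choose $C_0$ so large that Lemma~\ref{lem:conc} applies and $C_1\sqrt\varepsilon\,e^{Z^2/2}\le c_2/4$ for all $Z\ge1$. The difference is then at least $c_2D/2>0$.
\end{proof}

\begin{lemma}[Shifts are paid for by the deficit]
\label{lem:shift}
For every $r>0$, we have $\sum_i(\E\delta_i(r)^2)^{1/2}\lesssim r\,e^{Z^2/2}D$. For $r\in W$, we have
\[
\mu_u(r)-\mu_\sigma(r)=\sum_i\E\delta_i(r)\lesssim Z^3D .
\]
\end{lemma}

\begin{proof}
Let $\psi(s)=s^{-1/2}$. By (\ref{eq:h}), $h''(s)=\frac{2\gamma}3e^{-1/(2s)}\psi''(s)$. All spectral measures live on $[Z^{-2},\infty)$, so $J_i(\psi)\lesssim e^{Z^2/2}J_i(h)$. By (F2), $A(u)-A(\sigma)\le A(\lambda)-A(\sigma)=\sum_iJ_i(\psi)$. With (\ref{eq:delta}), this proves the first bound.

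For the second bound we need the sharper comparison
\begin{equation}
e^{-1/(2\sigma_i)}J_i(\psi)\lesssim Z^2J_i(h). \label{eq:breg}
\end{equation}
By Taylor's formula, $J_i(f)$ is the average of $\int|\ell-s|f''(s)\,ds$ over $\ell$ drawn from the $i$th spectral measure, where $s$ ranges between $\ell$ and $\sigma_i$. We compare these integrals for each $\ell\ge Z^{-2}$. If $\ell\ge\sigma_i$, then $e^{-1/(2s)}\ge e^{-1/(2\sigma_i)}$ on the whole range, which suffices. If $\ell<\sigma_i$, substitute $y=1/s$:
\[
\int_\ell^{\sigma_i}(s-\ell)s^{-5/2}e^{-1/(2s)}ds=\int_{1/\sigma_i}^{1/\ell}\big(y^{-1/2}-\ell y^{1/2}\big)e^{-y/2}dy .
\]
Both factors on the right are decreasing in $y$. By Chebyshev's integral inequality, replacing $e^{-y/2}$ by its average can only lower the integral. The interval has length at most $Z^2$, so that average is at least $Z^{-2}e^{-1/2}e^{-1/(2\sigma_i)}$. This proves (\ref{eq:breg}).

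Let $B=\{i:\sigma_i\ge1\}$. It is an initial segment of the hierarchy, so (F2) applies to the block $\Sigma_{BB}$ with the same $u_i$. Hence
\[
\sum_{i\in B}\psi(u_i)\le\Tr\psi(\Sigma_{BB})\le\sum_{i\in B}\psi(\Sigma)_{ii}.
\]
The second step is Jensen's inequality applied to each eigenvector of $\Sigma_{BB}$. Since $p'\le\gamma$, we obtain from (\ref{eq:breg})
\[
\sum_{i\in B}\E\delta_i(r)\lesssim\sum_{i\in B}J_i(\psi)\lesssim Z^2D .
\]

Now let $i\notin B$, and put $\chi(s)=1/s$. Conditioning on all other coordinates can only reduce the residual variance, so $1/u_i\le(\Sigma^{-1})_{ii}$. As $u_i\le\sigma_i<1$, this gives
\[
u_i^{-1/2}-\sigma_i^{-1/2}\le u_i^{-1}-\sigma_i^{-1}\le J_i(\chi).
\]
Also $\chi''\lesssim Z\psi''$ on $[Z^{-2},\infty)$. By (\ref{eq:window}) and (\ref{eq:breg}),
\[
\E\delta_i(r)\le\gamma r\,e^{-r^2/(2\sigma_i)}\big(u_i^{-1/2}-\sigma_i^{-1/2}\big)\lesssim Z\,e^{-1/(2\sigma_i)}J_i(\psi)\lesssim Z^3J_i(h).
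\]
Summing over $i\notin B$ finishes the proof.
\end{proof}

\begin{lemma}[The boundary stays in the window]
\label{lem:conc}
Let $D\le10$, and let $C_0$ be large enough in terms of $\eta_0$. Let $d$ be either $u$ or a point of the arithmetic path. Let $K'(r)$ count the $l$ with $\sqrt{d_l}\,|g_l|\le r$, with at most two fixed indices left out. Then
\[
\P\big(K'(1-\eta)\ge k-1\big)\le\varepsilon,\qquad\P\big(K'(1+\eta)\le k\big)\le\varepsilon,
\qquad\text{where }\varepsilon=e^{-c_1\eta^2v}\le\tfrac14 .
\]
\end{lemma}

\begin{proof}
For $r\in W$ and $s\ge Z^{-2}$,
\[
\big|\partial_s^2\,p(r/\sqrt s)\big|=\frac{\gamma r}4\Big|3-\frac{r^2}s\Big|s^{-5/2}e^{-r^2/(2s)}\lesssim Z^2h''(s).
\]
During an arithmetic transfer, any sum $\sum_lf(d_l)$ changes at rate $\int_{d_j}^{d_i}f''$. The total change of $\sum_lh(d_l)$ along the path is $D$. Therefore $|\mu_d(r)-\mu_\lambda(r)|\lesssim Z^2D$ along the path, which includes $d=\sigma$. Using Lemma~\ref{lem:shift} for $d=u$, we obtain in every case
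\[
|\mu_d(r)-\mu_\lambda(r)|\lesssim Z^3\qquad(r\in W).
\]
By (\ref{eq:tau}) and (\ref{eq:window}), $\mu_\lambda'\asymp v$ on $W$. Moreover $\eta v\ge\eta_0C_0Z^5$, which dominates $Z^3$ when $C_0$ is large. Hence
\[
k-1-\E K'(1-\eta)\gtrsim\eta v,\qquad\E K'(1+\eta)-k\gtrsim\eta v .
\]
For $r=1\pm\eta$, inequality (\ref{eq:odds}) and the concavity of $\mu_d$ give
\[
\Var K'(r)\le r\mu_d'(r)\le r\,\frac{\mu_d(r)-\mu_d(r-\eta)}\eta\lesssim v+\frac{Z^3}\eta\lesssim v .
\]
Bernstein's inequality yields both tail bounds with an absolute $c_1$. Finally $\eta^2v\ge\eta_0^2C_0$, so $\varepsilon\le\frac14$ for large $C_0$.
\end{proof}

\begin{lemma}[Dependence gains little]
\label{lem:decouple}
Under the hypotheses of Lemma~\ref{lem:conc},
\[
\Err_m(\Sigma)\ge\Err_m(\sigma)-C_1\big(\eta_0+\sqrt\varepsilon\,e^{Z^2/2}\big)D .
\]
\end{lemma}

\begin{proof}
Write $\bar\delta(r)=\sum_i\E\delta_i(r)$. For $r\le1-\eta$, Lemma~\ref{lem:conc} gives $\P(K^Y_{-i}(r)\ge k)\le\varepsilon$. Restrict (\ref{eq:credit}) to these $r$ and apply the Cauchy--Schwarz inequality:
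\begin{equation}
\Err_m(\Sigma)-\Err_m(u)\ge\int_0^{1-\eta}2r\,\bar\delta(r)\,dr-\sqrt\varepsilon\int_0^12r\sum_i\big(\E\delta_i(r)^2\big)^{1/2}dr. \label{eq:lower}
\end{equation}
Next, let $K^u$ and $K^\sigma$ be the counts at level $r$ of $(\sqrt{u_i}\,g_i)_i$ and $(\sqrt{\sigma_i}\,g_i)_i$, built from the same $g_i$. Then
\[
(k-K^\sigma)_+-(k-K^u)_+\le\sum_i\one\{\sqrt{u_i}\,|g_i|\le r<\sqrt{\sigma_i}\,|g_i|\}\,\one\{K^\sigma_{-i}<k\}.
\]
The two indicators in each term are independent, and the first has mean $\E\delta_i(r)$. For $r\ge1+\eta$, Lemma~\ref{lem:conc} and (F4) give $\P(K^\sigma_{-i}(r)<k)\le\varepsilon^{r/2}$. Thus
\begin{equation}
\Err_m(\sigma)-\Err_m(u)\le\int_0^{1+\eta}2r\,\bar\delta(r)\,dr+\int_1^\infty2r\,\bar\delta(r)\,\varepsilon^{r/2}dr. \label{eq:upper}
\end{equation}
Subtract (\ref{eq:upper}) from (\ref{eq:lower}). By Lemma~\ref{lem:shift}, the integral over $[1-\eta,1+\eta]$ is $\lesssim\eta Z^3D=\eta_0D$. By the same lemma and $\varepsilon\le\frac14$, each of the two terms involving $\varepsilon$ is $\lesssim\sqrt\varepsilon\,e^{Z^2/2}D$.
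\end{proof}

\begin{lemma}[Averaging the variances is costly]
\label{lem:gain}
Under the hypotheses of Lemma~\ref{lem:conc}, $\Err_m(\sigma)\ge\Err_m(\lambda)+c_2D$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:transfer} along the arithmetic path, with $w_i=1/d_i\le w_j=1/d_j$. By (\ref{eq:h}), $\int_0^ar^2f_l(r)\,dr=-d_l\,h_a'(d_l)$. Hence
\[
\frac{d}{dt}\Err_m(d)\le-\E\big[h_a'(d_i)-h_a'(d_j)\big]=-\E\int_{d_j}^{d_i}h_a''(s)\,ds .
\]
The integrand is nonnegative. By Lemma~\ref{lem:conc}, $a\in W$ with probability at least $1-2\varepsilon\ge\frac12$. On that event, (\ref{eq:h}) and (\ref{eq:window}) give $h_a''\gtrsim h''$ on $[Z^{-2},\infty)$. Therefore
\[
\frac{d}{dt}\Err_m(d)\le-c_2\int_{d_j}^{d_i}h''(s)\,ds=-c_2\,\frac{d}{dt}\sum_lh(d_l).
\]
Integrating along the path from $\sigma$ to $\lambda$ proves the claim.
\end{proof}

\end{document}
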